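\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\PP}{\mathcal P}
\newcommand{\WW}{\mathcal W}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}

\title{Normal variance-mean mixtures with a rough link:\\
minimax rates and a phase transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider normal mixtures whose mean is an unknown H\"older function $m$ of the variance. The variance has an unknown distribution function $G$, with a density bounded above and away from zero on a known compact interval in $(0,\infty)$. We find the minimax rates for $m$ and $G$ for every H\"older exponent $\beta\in(0,1]$. For $\beta<1/2$ they are $(\log n)^{-\beta/(2-2\beta)}$ and $(\log n)^{-\beta/(1-\beta)}$, in contrast with the rates $(\log n)^{-\beta}$ and $(\log n)^{-1}$ that hold for $\beta\ge1/2$. One estimator attains all of them without knowing $\beta$. For $\beta<1/2$ and a least favourable $m$, the slow rate for $G$ persists when $m$ is known, even if only the mean of $G$ is required.
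\end{abstract}

\tableofcontents

\section{Introduction and set-up}

By a normal variance-mean mixture with \emph{link} $m$ and mixing distribution $G$ we mean the density
\begin{equation}\label{model}
p(x;m,G)=\int\varphi_s\bigl(x-m(s)\bigr)\,G(ds),
\qquad \varphi_s(x)=\frac{e^{-x^2/(2s)}}{\sqrt{2\pi s}}.
\end{equation}
It is the density of $X=m(\xi)+\sqrt\xi\,\eta$, where $\xi\sim G$ and $\eta\sim\mathcal N(0,1)$ are independent. Linear links give the classical models for skewed data, see Barndorff-Nielsen, Kent and S{\o}rensen \cite{BKS}. Linearity, however, is often only a convenience. The geological argument for diamond sizes recalled by Belomestny and Panov \cite{BP}, for instance, suggests that mean and variance move together, but does not prescribe the form of the relation.

We ask how accurately $m$ and $G$ can be recovered from an i.i.d.\ sample $X_1,\dots,X_n$ when this form is left open. For linear links with unknown $G$, Korsholm \cite{Kor} studied likelihood methods. Belomestny and Schoenmakers \cite{BS} estimated the density of $G$ by Mellin inversion, and proved minimax lower bounds for $m=0$. For $m(s)=\mu s$, it is shown in \cite{BP} that $\mu$ can be estimated at the parametric rate and then plugged into a Mellin estimator. Under finite smoothness the rates for the mixing density are logarithmic, as in the location mixtures of Zhang \cite{Zh}.

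Much less is known for general location-scale mixtures, which need not be identifiable (Teicher \cite{Te}). Bruni and Koch \cite{BK} considered identifiability and continuous dependence for smoothly parametrized supports. The work closest to ours is that of Nguyen and Nguyen \cite{NN}, who give a counterexample to the general claim of \cite{BK} and characterize identifiability on a prescribed compact support. In particular, a given continuous graph over a compact interval of variances is identifiable. These results are qualitative. Bariletto, Le, Rinaldo and Ho \cite{BLRH} obtain rates when all components share one unknown scale.

We assume that $\xi$ takes values in a known interval $[a,b]$ with $a>0$, and choose units so that $b-a=1$. Fix $L>1$. For $\beta\in(0,1]$ put
\begin{align*}
\HH_\beta&=\bigl\{m:[a,b]\to[-L,L]\ :\ |m(s)-m(t)|\le L|s-t|^\beta\bigr\},\\
\GG&=\bigl\{G\text{ on }[a,b]\text{ with a density }g\text{ such that }1/L\le g\le L\bigr\},
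\end{align*}
and $\PP_\beta=\HH_\beta\times\GG$. No smoothness of $g$ is required. We identify $G$ with its distribution function.

Our main result is that the minimax rates over $\PP_\beta$ are $(\log n)^{-\alpha}$ for $m$ and $(\log n)^{-\gamma}$ for $G$, in both the uniform and the $L^1$ norm, where
\begin{equation}\label{exponents}
(\alpha,\gamma)=
\begin{cases}
\Bigl(\dfrac{\beta}{2(1-\beta)},\ \dfrac{\beta}{1-\beta}\Bigr),&0<\beta\le1/2,\\[2ex]
(\beta,\ 1),&1/2\le\beta\le1.
\end{cases}
\end{equation}
The first line is the real subject of the paper. A sample determines about $\log n$ moments, and dividing $[a,b]$ into $\log n$ cells suggests the second line for all $\beta$. This count fails for rough links. Informally, such a link can fold back and forth with period $\tau$ and amplitude $D=\tau^\beta\gg\sqrt\tau$, and the tips of the folds screen what lies between them. Looking into one fold takes about $D^2/\tau$ moments, and there are $1/\tau$ folds. The equation $D^2/\tau^2=\log n$ then gives resolution $D$ for the mean and $D^2$ for the variance.

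The upper bounds use the heat potential of the difference of two mixing measures. This potential and the associated Brownian exit laws are also the tools of \cite{NN}. We control it by a Carleman inequality, a standard technique in parabolic inverse problems (see Vessella \cite{Ve}), with a weight designed for H\"older graphs. A multiscale argument then shows that two graphs compatible with the data cannot separate. The lower bounds use moment matching, as in Wu and Yang \cite{WY}. The new ingredient there is that a measure inside a fold can be moved onto the graph while exactly preserving a number of moments of order $D^2/\tau^2$.

Section~\ref{sec:m} treats the link. Sections~\ref{sec:known} and~\ref{sec:unknown} treat $G$, first with known and then with unknown link. All proofs are in Section~\ref{sec:proofs}. Unless stated otherwise, the constants $C,c>0$, and those implicit in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $a,L,\beta$.

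\section{Estimation of $m$}\label{sec:m}

Consider two pairs $(m_i,G_i)$, $i=1,2$, with mixture densities $p_i$ and mixture distribution functions $F_i$. Suppose that for some $k\ge1$
\begin{equation}\label{close}
\|F_1-F_2\|_\infty\le e^{-k}.
\end{equation}
Let $\Lambda_i$ be the image of $G_i$ under $s\mapsto(m_i(s),s)$, let $\nu=\Lambda_1-\Lambda_2$, and define the potential
\[
U(x,t)=\int_{\{s>t\}}\varphi_{s-t}(x-y)\,\nu(dy,ds),\qquad(x,t)\in\R^2.
\]
Then $U(\cdot,0)=p_1-p_2$, and $U(\cdot,t)=0$ for $t\ge b$. Away from the two graphs,
\[
PU=0,\qquad P:=\partial_t+\tfrac12\partial_x^2.
\]
So we have to find the path and intensity of a moving heat source from one noisy temperature profile. The first theorem gives the exact order of stability for the path.

\begin{thm}\label{thm:m}
Let $\beta\in(0,1]$, and let $\alpha$ be given by \eqref{exponents}.
\begin{enumerate}
\item[(i)] If two pairs in $\PP_\beta$ satisfy \eqref{close}, then $\|m_1-m_2\|_\infty\lesssim k^{-\alpha}$.
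\item[(ii)] For all large $k$ there are two pairs in $\PP_\beta$ with $\|p_1-p_2\|_1\le e^{-k}$ and $\|m_1-m_2\|_1\gtrsim k^{-\alpha}$.
\end{enumerate}
\end{thm}

Part (i) suggests choosing the smoothest link that fits the data. Call a pair \emph{feasible} if its mixture distribution function is within $n^{-1/3}$ of the empirical distribution function in the uniform norm. Let $\widehat\beta$ be the largest $\beta\in(0,1]$ for which $\PP_\beta$ contains a feasible pair, and let $(\widehat m_n,\widehat G_n)$ be a feasible pair in $\PP_{\widehat\beta}$. If there is no such $\beta$, take a fixed element of $\PP_1$. The classes are compact under uniform convergence and $\PP_\beta=\bigcap_{\beta'<\beta}\PP_{\beta'}$. Hence the maximum exists, and the pair can be selected measurably. We make no claim about the cost of computing it.

\begin{cor}\label{cor:m}
For every $\beta\in(0,1]$, as $n\to\infty$,
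\[
\sup_{\PP_\beta}\E\|\widehat m_n-m\|_\infty
\asymp\inf_{\widetilde m}\sup_{\PP_\beta}\E\|\widetilde m-m\|_1
\asymp(\log n)^{-\alpha},
\]
where the infimum is over all estimators.
\end{cor}

\section{Estimation of $G$ with known $m$}\label{sec:known}

A rough link hides the mixing distribution even from a statistician who knows the link. Note that $\|G_1-G_2\|_1$ is the Wasserstein distance of order one.

\begin{thm}\label{thm:known}
Let $\gamma$ be given by \eqref{exponents}.
\begin{enumerate}
\item[(i)] Let $\beta<1/2$ and $m_1=m_2\in\HH_\beta$. For arbitrary distributions $G_1,G_2$ on $[a,b]$, condition \eqref{close} implies $\|G_1-G_2\|_1\lesssim k^{-\gamma}$.
\item[(ii)] Let $\beta\in(0,1]$. For all large $k$ there are $m_1=m_2\in\HH_\beta$ and $G_1,G_2\in\GG$ with $\|p_1-p_2\|_1\le e^{-k}$ and $\|G_1-G_2\|_1\gtrsim k^{-\gamma}$. If $\beta<1/2$, even the means of $G_1$ and $G_2$ differ by at least $ck^{-\gamma}$.
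\end{enumerate}
\end{thm}

\begin{cor}\label{cor:known}
For $0<\beta<1/2$, as $n\to\infty$,
\[
\sup_{m\in\HH_\beta}\ \inf_{\widetilde G}\ \sup_G\ \E\|\widetilde G-G\|_1\asymp(\log n)^{-\beta/(1-\beta)}.
\]
Here the estimator may depend on $m$, and $G$ ranges either over $\GG$ or over all distributions on $[a,b]$. The same rate holds for estimating $\E\xi$ under absolute loss.
\end{cor}

The least favourable link in our construction depends on $n$. For comparison, with a known linear link $\E\xi$ can be estimated at the rate $n^{-1/2}$ from the first two sample moments.

\section{Estimation of $G$ with unknown $m$}\label{sec:unknown}

Within $\GG$, not knowing the link costs nothing more in the worst case.

\begin{thm}\label{thm:G}
Let $\beta\in(0,1]$. If two pairs in $\PP_\beta$ satisfy \eqref{close}, then $\|G_1-G_2\|_\infty\lesssim k^{-\gamma}$.
\end{thm}

\begin{cor}\label{cor:G}
For every $\beta\in(0,1]$, the pair $(m,G)$ is identifiable in $\PP_\beta$, and as $n\to\infty$,
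\[
\sup_{\PP_\beta}\E\|\widehat G_n-G\|_\infty
\asymp\inf_{\widetilde G}\sup_{\PP_\beta}\E\|\widetilde G-G\|_1
\asymp(\log n)^{-\gamma}.
\]
\end{cor}

Our proofs for an unknown link use both bounds on $g$. We do not determine the rates without these bounds, or under additional smoothness of $g$.

\section{Proofs}\label{sec:proofs}

All distances to be estimated are bounded, so we assume throughout that $k$ is large. Links are extended continuously to $\R$, as constants on either side of $[a,b]$.

\subsection{Bounds for the potential}

\begin{lem}\label{lem:far}
Suppose that $|m_i|\le L$, that $G_1,G_2$ are arbitrary distributions on $[a,b]$, and that \eqref{close} holds. There is $c_0>0$ such that for $|x|\ge L+1$
\[
|U(x,t)|\le e^{-c_0\sqrt k}\quad(t\in\R),\qquad
|U(x,t)|\le e^{-c_0\sqrt k\,|x|}\quad(t\ge0).
\]
\end{lem}

\begin{proof}
By symmetry let $x\ge L+1$. Put
\[
\Phi(\zeta)=\int e^{\zeta y+\zeta^2s/2}\,\nu(dy,ds)=\int e^{\zeta z}\,d(F_1-F_2)(z).
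\]
For $z>0$ the Laplace transform of $r\mapsto\varphi_r(z)$ is $e^{-z\sqrt{2\lambda}}/\sqrt{2\lambda}$. Inverting it along the imaginary axis gives the absolutely convergent representation
\[
U(x,t)=\frac1{2\pi}\int_\R e^{-\ii\omega t-\zeta x}\,\Phi(\zeta)\,\frac{d\omega}{\zeta},
\qquad\zeta=\sqrt{2\ii\omega}=(1\pm\ii)v,\quad v=\sqrt{|\omega|}.
\]
The first formula for $\Phi$ gives $|\Phi(\zeta)|\le2e^{Lv}$. In the second we integrate by parts and use
$|F_1-F_2|(z)\le e^{-k/2}\exp\{-(|z|-L)_+^2/(4b)\}$,
which gives $|\Phi(\zeta)|\le Ce^{Cv^2-k/2}$. Splitting the integral at $v=c\sqrt k$, we obtain
\[
|U(x,t)|\le C\bigl(e^{-k/4}+e^{-c\sqrt k(x-L)}\bigr).
\]
This proves the first bound, and the second for $x\le\sqrt k$. For $x>\sqrt k$ and $t\ge0$, the definition of $U$ gives $|U(x,t)|\le e^{-cx^2}$.
\end{proof}

The next lemma carries this smallness towards the graphs.

\begin{lem}\label{lem:carl}
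For $0<\beta\le1/2$ there are $\delta\in(0,1/4]$ and $C$, depending only on $\beta$, with the following property. Let $T,R\ge4$ and
\[
q(t)=T\bigl((1+t^2/T^2)^{\beta/2}-1\bigr).
\]
Suppose that $PV=0$ and $|V|\le1$ in $\{x>\delta q(t)\}$, and that $|V|\le e^{-R}$ in the part of this set where $x\ge R$. Then
\[
|V(x,0)|\le CTe^{-x/3},\qquad0<x\le R.
\]
\end{lem}

\begin{proof}
\textbf{1.} Let $\phi$ and $f$ be real and smooth, with $f$ compactly supported, and put $v=e^\phi f$. Then $e^\phi Pf=S_1+S_2$, where
\[
S_1=\tfrac12v_{xx}+(\tfrac12\phi_x^2-\phi_t)v,\qquad S_2=v_t-\phi_xv_x-\tfrac12\phi_{xx}v.
\]
Integration by parts in $2\iint S_1S_2$ yields
\begin{equation}\label{comm}
\iint e^{2\phi}(Pf)^2\ge\iint\phi_{xx}v_x^2+
\iint\bigl(\phi_x^2\phi_{xx}-2\phi_x\phi_{xt}+\phi_{tt}-\tfrac14\phi_{xxxx}\bigr)v^2.
\end{equation}
For $x\ge0$ write $z=x+T$, and take
\[
\phi(x,t)=x-2\delta T^{1-\beta}\Bigl\{(z^2+t^2)^{\beta/2}+Az^\beta-(1+A)T^\beta\Bigr\},
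\qquad\delta=\frac1{4(1+A)},
\]
with $A>0$ to be chosen. Then $1/2\le\phi_x\le1$ and $\phi(0,t)=-2\delta q(t)$, so
\begin{equation}\label{phi}
x/2-2\delta q(t)\le\phi(x,t)\le x-2\delta q(t).
\end{equation}
By homogeneity, the derivatives of $(z^2+t^2)^{\beta/2}$ of order $j=1,\dots,4$ are bounded by $C_0z^{\beta-j}$. With $\sigma=2\delta T^{1-\beta}z^{\beta-2}$ and $A'=A\beta(1-\beta)$, it follows that
\[
\phi_{xx}\ge(A'-C_0)\sigma,\qquad|\phi_{xt}|,|\phi_{tt}|\le C_0\sigma,\qquad
\phi_{xxxx}\le(C_0+6A')\sigma/16.
\]
The coefficient of $v^2$ in \eqref{comm} is therefore at least $(A'/8-4C_0)\sigma$. Choose $A'=32C_0+8$. Since $\sigma\ge2\delta Tz^{-2}$, for $f$ supported in $\{x>0\}$ we get
\begin{equation}\label{carleman}
\iint\frac{T}{(x+T)^2}\,e^{2\phi}f^2\le C\iint e^{2\phi}(Pf)^2.
\end{equation}

\textbf{2.} Let $\psi$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Apply \eqref{carleman} to
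\[
f=\psi(x-\delta q(t))\,(1-\psi(x-R))\,V.
\]
We have $|q'|\le1$. By interior estimates for the heat equation, $|Pf|\le C$ in the strip $1\le x-\delta q(t)\le2$. Outside this strip $Pf$ vanishes unless $R+1\le x\le R+2$, where $|Pf|\le Ce^{-R}$. By \eqref{phi}, the right side of \eqref{carleman} is at most $C\int e^{-2\delta q(t)}dt\le CT$.

For $4\le x\le R$ we have $f=V$ on the square $[x-1,x+1]\times[-1,1]$. The $L^2$ norm of $V$ on this square is thus at most $C(x+T)e^{-x/2}$, and an interior estimate gives the assertion. For $x<4$ it is trivial.
\end{proof}

For $0<\beta\le1/2$ put $K=\delta^{-1}(1-2^{-\beta/2})^{-1}\ge4$, and define $\theta,\tau,D,N$ by
\begin{equation}\label{scales}
\theta=\frac{c_0\sqrt k}{4(2L+1)},\qquad D=L\tau^\beta,\qquad\theta\tau=KD,\qquad N=\frac{D^2}{\tau}.
\end{equation}
Then $D\asymp k^{-\alpha}$, $D^2\asymp k^{-\gamma}$, $N\ge1$ and $\theta D=KN$. If $\beta<1/2$, then $N$ grows as a positive power of $k$. Let $M(t)$ and $M_-(t)$ be the maximum and minimum of $m_i(s)$ over $i=1,2$ and $|s-t|\le\tau$.

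\begin{prop}\label{prop:U}
Let $\beta\le1/2$, and let two pairs in $\PP_\beta$ satisfy \eqref{close}. Then for $x\in\R$ and $t\ge0$,
\[
|U(x,t)|\le CD\exp\Bigl\{-\tfrac13\theta\operatorname{dist}\bigl(x,[M_-(t),M(t)]\bigr)\Bigr\}.
\]
\end{prop}

\begin{proof}
Since $g_1,g_2$ are bounded, $U$ is bounded and continuous. Its second difference $\nabla_h^2U(x,t)=U(x,t)-2U(x+h,t)+U(x+2h,t)$ satisfies
\begin{equation}\label{zyg}
|\nabla_h^2U|\le C\int_0^\infty\min(r^{-1/2},h^2r^{-3/2})\,dr\le Ch.
\end{equation}
Fix $t_0\ge0$, and put $T=\theta^2\tau$, $R=(2L+1)\theta$ and
\[
V(x,t)=c\theta\,(\nabla^2_{1/\theta}U)\bigl(M(t_0)+x/\theta,\ t_0+t/\theta^2\bigr),
\]
with $c$ so small that $|V|\le1$. In these coordinates both graphs lie in $\{x\le0\}$ for $|t|\le T$. For $|t|>T$ they satisfy
\[
x\le\theta D(|t|/T)^\beta=K^{-1}T(|t|/T)^\beta\le\delta q(t).
\]
Hence $PV=0$ in $\{x>\delta q(t)\}$. For $x\ge R$, Lemma~\ref{lem:far} gives $|V(x,t)|\le e^{-R}$ and $|V(x,0)|\le e^{-x}$. By Lemma~\ref{lem:carl}, $|V(x,0)|\le CTe^{-x/3}$ for all $x\ge0$. Now use the identity $U(x,t_0)=\sum_{j\ge0}(j+1)\nabla_h^2U(x+jh,t_0)$ with $h=1/\theta$. As $T/\theta=KD$, it gives the assertion for $x\ge M(t_0)$. The case $x\le M_-(t_0)$ is symmetric.

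It remains to show that $|U|\le CD$ between $M_-$ and $M$. If $x\ge\max_im_i(t)$, then $x+D\ge M(t)$, and the bound follows from \eqref{zyg} with $h=D$. The same argument works for $x\le\min_im_i(t)$. Finally, let $(x,t)$ lie strictly between the graphs, with $t<b$, and let $B$ be a Brownian motion. The process $U(x+B_r,t+r)$, stopped on reaching a graph or the level $t+r=b$, is a bounded martingale. Its terminal value is at most $CD$ in modulus.
\end{proof}

We shall also use the semigroup identity, valid for $t<t'$:
\begin{equation}\label{semi}
U(x,t)=\int\varphi_{t'-t}(x-y)\,U(y,t')\,dy+\int_{\{t<s\le t'\}}\varphi_{s-t}(x-y)\,\nu(dy,ds).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:m}(i)}

\textbf{1.} Let first $\beta\le1/2$. In Steps 1--3 we divide $x$, $m_i$ and $U$ by $D$, and divide all times, including $a,b,\tau$, by $D^2$. Formula \eqref{semi} keeps its form, with the same values of $g_i$. In the new units $\tau=1/N\le1$, and
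\begin{equation}\label{norm}
|m_i(s)-m_i(t)|\le(N|s-t|)^\beta,\qquad|U(x,t)|\le Ce^{-N(x-M(t))_+}\quad(t\ge0).
\end{equation}
The function $M$ obeys the same H\"older bound. We have to show that $w=\|m_1-m_2\|_\infty$ is bounded by a constant. Suppose that $w$ is large and, exchanging the indices if necessary, that $m_1(t_*)-m_2(t_*)=w$ with $t_*\in[a,b]$.

Consider an interval $[t_0,t_2]\subset[a,b]$ of length at most $w$ on which $|m_i-m_i(t_*)|\le w/10$ for both $i$. Let $x_0\ge m_1(t_*)-w/5$. On this interval $(x_0-m_2)^2-(x_0-m_1)^2\ge w^2/4$. So in \eqref{semi} the contribution of the second graph is at most $L^2e^{-w/8}\le1/2$ times that of the first. Consequently
\begin{equation}\label{basic}
\int_{t_0}^{t_2}\varphi_{s-t_0}(x_0-m_1(s))\,ds
\le2L|U(x_0,t_0)|+2L\int\varphi_{t_2-t_0}(x_0-y)\,|U(y,t_2)|\,dy.
\end{equation}

Let $I=[t_*,t^*]$ be the longest interval with $t^*\le\min(b,t_*+w)$ on which $|m_i-m_i(t_*)|\le w/20$ for both $i$. For $t\in I$ the maximum defining $M(t)$ is attained by $m_1$, and $0\le M(t)-m_1(t)\le1$.

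\textbf{2.} We show that $M$ cannot decrease much on $I$. Call a triple $(\rho,t_1,t_2)$ \emph{admissible} if
\[
\rho\ge\tau,\qquad t_*+\rho\le t_1\le t_2\le\min(t_1+\rho,t^*).
\]
Put $\Omega(\rho)=\rho^{1/4}+(\tau/\rho)^{1/4}$, and let $H$ be the maximum of $(M(t_1)-M(t_2))/\Omega(\rho)$ over the compact set of admissible triples. If this set is empty, put $H=0$. We claim that $H\le C$, with $C$ independent of $w$.

We may assume $H\ge10^4$. Fix a maximizing triple and write $h=M(t_1)-M(t_2)=H\Omega(\rho)$. Since $H(N\rho)^{-1/4}\le h\le(N\rho)^{1/2}$, we have $N\rho\ge H^{4/3}$. In particular,
\begin{equation}\label{slow}
\rho\ge400\tau,\qquad h/\rho\le N/400.
\end{equation}
Set
\[
t_0=t_1-\rho/2,\qquad x_0=M(t_1)+1.2h.
\]
For $s\in[t_0,t_1]$ the triple $(\rho/2,s,t_1)$ is admissible, so $M(s)\le M(t_1)+2^{1/4}h$. For $s\in[t_1,t_2]$ the triple $(\rho,s,t_2)$ is admissible, so $M(s)\le M(t_1)$. Thus $M\le x_0-h/100$ on $[t_0,t_2]$, and \eqref{norm}, \eqref{slow} give $|U(x_0,t_0)|\le Ce^{-4h^2/\rho}$.

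Next, $|U(y,t_2)|\le Ce^{-\lambda(y-M(t_2))}$ for all $y$ and all $\lambda\in[0,N]$. We have $x_0-M(t_2)=2.2h$ and $t_2-t_0\le1.5\rho$. Taking $\lambda=2.2h/(1.5\rho)$, we find that the right side of \eqref{basic} is at most
\begin{equation}\label{rhs}
C\exp(-1.61\,h^2/\rho).
\end{equation}

To bound the left side from below, consider
\[
E=\bigl\{s\in[t_1-2\tau,t_2]:\ m_1(s)\ge M(t_1)-h/20\bigr\},\qquad
e_h=\min(1,h/40)^{1/\beta}.
\]
Call $t\in[t_1,t_2]$ \emph{good} if $M(t)\ge M(t_1)-h/40$. For a good $t$ choose $s$ with $|s-t|\le\tau$ and $m_1(s)=M(t)$. Since $m_1(s)>M(t_2)$, we have $s<t_2-\tau$. By the H\"older bound, $[s-\tau e_h,s+\tau e_h]\subset E$. As $t_1$ is good, $|E|\ge\tau e_h$.

Put $\rho'=10^{-8}\rho$. If $\rho'<\sqrt\tau$, the last bound gives $|E|\ge c\rho^2e_h$. If $\rho'\ge\sqrt\tau$, then $\rho'\ge\tau$ and $\Omega(\rho')\le\Omega(\rho)/50$. Comparison with the triples $(\rho',t_1,t)$ now shows that $t_2>t_1+\rho'$ and that every point of $[t_1,t_1+\rho']$ is good. Good points spaced $5\tau$ apart produce disjoint subintervals of $E$, so $|E|\ge c\rho e_h$. In both cases
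\[
|E|\ge c\,e_h\,\rho\min(1,\rho).
\]

For $s\in E$ we have $0\le x_0-m_1(s)\le1.25h$ and $0.495\rho\le s-t_0\le1.5\rho$. The left side of \eqref{basic} is therefore at least $c|E|\rho^{-1/2}\exp(-1.58\,h^2/\rho)$. Comparing with \eqref{rhs} and using $h\ge H\rho^{1/4}$, we arrive at
\[
\min(1,\rho)^{1+1/(4\beta)}\,\sqrt\rho\,\exp\Bigl\{\frac{H^2}{40\sqrt\rho}\Bigr\}\le C.
\]
Apply $e^x\ge c_px^p$, with $p=1$ if $\rho\ge1$ and $p=3+1/(2\beta)$ if $\rho<1$. The powers of $\rho$ cancel, and $H\le C$ follows.

\textbf{3.} Given $t\in I$, let $\rho_j=2^{-j}(t-t_*)$, $j\ge1$. The triples $(\rho_j,t_*+\rho_j,t_*+2\rho_j)$ are admissible as long as $\rho_j\ge\tau$. Sum the bounds of Step 2 over these $j$, and use \eqref{norm} on the remaining interval, whose length is below $2\tau$. This gives
\[
m_1(t)\ge m_1(t_*)-Cw^{1/4}.
\]
Reflecting $x$ and exchanging the indices gives $m_2(t)\le m_2(t_*)+Cw^{1/4}$. Since $m_1(t)-m_2(t)\le w$, we conclude that
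\[
|m_i(t)-m_i(t_*)|\le Cw^{1/4},\qquad t\in I,\ i=1,2.
\]
For large $w$ this is less than $w/20$, and therefore $t^*=\min(b,t_*+w)$.

If $t^*=t_*+w$, apply \eqref{basic} on $I$ with $x_0=m_1(t_*)$. It yields $c\sqrt w\le C$, which is false for large $w$.

If $t^*=b$, apply \eqref{basic} with $t_0=b-A\tau$, $t_2=b$ and $x_0=m_1(b)+A/2$, where $A$ is a large constant. This is permitted when $w$ and $k$ are large in terms of $A$. We have $U(\cdot,b)=0$ and $M(t_0)\le m_1(b)+\sqrt{A+1}$, so the right side is at most $Ce^{-NA/3}$. The interval $[b-\tau,b]$ contributes at least $c(NA)^{-1/2}e^{-NA/6}$ to the left side. Here $c,C$ do not depend on $A$, and $N\ge1$, so we have a contradiction for large $A$. Hence $w\le C$, which in the original units means $\|m_1-m_2\|_\infty\le CD$.

\textbf{4.} Now let $\beta>1/2$. Since $\PP_\beta\subset\PP_{1/2}$, the results for the exponent $1/2$ give
\begin{equation}\label{half}
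\|m_1-m_2\|_\infty\le Ck^{-1/2},\qquad|U(x,t)|\le Ce^{-c\sqrt k\,|x-m_2(t)|}\quad(t\ge0).
\end{equation}
Take $f\ge0$ with $f(0)>0$ whose Fourier transform is smooth and supported in $[-1,1]$. For every integer $p$ we have $|f^{(j)}(t)|\le C_p(1+j)^p(1+|t|)^{-p}$. Hence
\[
v(y,t)=\sum_{j\ge0}\frac{2^jf^{(j)}(t)\,y^{2j+1}}{(2j+1)!}
\]
solves $v_t=v_{yy}/2$ and satisfies
\begin{equation}\label{odd}
|v(y,t)-yf(t)|\le C_p|y|^3e^{2|y|}(1+|t|)^{-p}.
\end{equation}
Fix $t_0\in[a,b]$, and put $\Delta=m_1(t_0)-m_2(t_0)$, $r=k^{-1/(2\beta)}$ and $\kappa=\eps k$, with a small constant $\eps$. Let $\chi\ge0$ be a smooth cut-off supported in $[-1,1]$ and equal to one near zero. Define
\[
u(x,t)=\sqrt\kappa\;v\bigl(\sqrt\kappa(x-m_2(t_0)),\,\kappa(t-t_0)\bigr)\,\chi\bigl((t-t_0)/r\bigr).
\]
By Duhamel's formula, $\int u\,d\nu=\iint U\,(u_t-u_{xx}/2)\,dx\,dt$, and only the term containing $\chi'$ survives. Since $\kappa r$ grows as a power of $k$, \eqref{half} and \eqref{odd} with large $p$ give $|\int u\,d\nu|\le C_\eps/k$ for small $\eps$.

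On the parts of the graphs that meet the support of $u$ we have $\kappa(x-m_2(t_0))^2\le C\eps$. So \eqref{odd} with $p=3$ and the H\"older condition give
\[
\int u\,d\nu=\Delta\int\kappa f(\kappa(s-t_0))\,\chi((s-t_0)/r)\,G_1(ds)+O\bigl(\eps|\Delta|+\kappa^{-\beta}\bigr).
\]
For large $k$ the integral on the right is bounded below by a positive constant independent of $\eps$. Choosing $\eps$ small, we get $|\Delta|\le Ck^{-\beta}$. \qed

\subsection{Proof of Theorem~\ref{thm:m}(ii)}\label{sec:lower}

\textbf{1.} It is enough to match moments. Indeed, if $|m_i|\le L$ and $p_1,p_2$ have the same moments up to order $J$, then
\begin{equation}\label{tv}
\|p_1-p_2\|_1\le Ce^{-cJ}.
\end{equation}
To see this, write $\int e^{\zeta y-(b-s)\zeta^2/2}\,\nu(dy,ds)=\sum_{j>J}c_j\zeta^j$. This entire function is bounded by $Ce^{b'|\zeta|^2/2}$ with $b'=b-a/2$, so $c_j^2\le C(eb'/j)^j$ by Cauchy's estimate. The Hermite expansion then gives
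\[
\|p_1-p_2\|_1^2\le\int\frac{(p_1-p_2)^2}{\varphi_b}=\sum_{j>J}j!\,b^{-j}c_j^2\le C\sum_{j>J}\sqrt j\,(b'/b)^j.
\]

\textbf{2.} Let $\beta<1/2$. In place of \eqref{scales}, take a constant $A\ge1$, let $\tau\to0$, and put
\[
D=\frac{\tau^\beta}{2A},\qquad\mu=\frac D\tau,\qquad N=\frac{D^2}\tau,\qquad t_j=8j\tau.
\]
Note that $N$ grows as a power of $1/\tau$. Define a zigzag $m_0$ as follows. On $W_j=[t_j-\tau,t_j+\tau]$ let $m_0(s)=\mu(s-t_j)$. From the ends of $W_j$ it returns linearly to zero at $t_j\pm2\tau$, and elsewhere it vanishes. Let $\WW$ be the union of those $W_j$ that lie in $[a,b]$, and let $I_0$ be the middle third of $[a,b]$.

Denote by $\mathcal U_J$ the space of polynomial solutions of $u_t=u_{xx}/2$ such that $u(\cdot,0)$ has degree at most $J$. For these, $\E\,u(X,0)=\int u(m(s),s)\,G(ds)$ in model \eqref{model}.

\begin{lem}\label{lem:transfer}
There are absolute constants $c_1,C_1>0$ such that the following holds for all sufficiently small $\tau$, with $J=\lfloor c_1\mu^2\rfloor$. Let $\ell$ be a signed measure on $[-D/2,D/2]\times I_0$, and let $d>0$. Suppose that for each $j$ the restriction of $|\ell|$ to $\{t_j\le t<t_{j+1}\}$ has an $x$-marginal with density at most $d/\mu$. Then there is a function $h$, vanishing outside $\WW$, such that $|h|\le C_1d$,
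\[
\int u(m_0(s),s)\,h(s)\,ds=\int u\,d\ell\quad\text{for all }u\in\mathcal U_J,
\]
and $\bigl|\int s\,h(s)\,ds-\int t\,\ell(dx,dt)\bigr|\le Cd\tau$.
\end{lem}

\begin{proof}
(a) We first move a point mass onto the line containing one piece of the zigzag. Let $|x|\le D/2$ and $t\in[t_{j+1},t_{j+2})$, and put $z=\mu(t-t_j)-x\in[7D,17D]$. For a Brownian motion $B$ define
\[
\sigma=\inf\{r:\ B_r+\mu r=z\},\qquad S=t-\sigma,\qquad Y=x+B_\sigma=\mu(S-t_j).
\]
The time $\sigma$ has density $(z/r)\varphi_r(z-\mu r)$ and moments of all orders. By optional stopping, $u(x,t)=\E\,u(Y,S)$ for $u\in\mathcal U_J$. Let $h_{x,t}$ be the density of $S$ restricted to $W_j$. For $s\in W_j$ we have $t-s\in[7\tau,17\tau]$, whence
\begin{equation}\label{hit}
0\le h_{x,t}(s)\le C\mu\,\varphi_{17\tau}(m_0(s)-x)
\end{equation}
with an absolute constant $C$.

The variable $v=\sigma/\tau$ has density
\[
z'\sqrt{N/(2\pi v^3)}\,\exp\{-N(z'-v)^2/(2v)\},\qquad z'=z/D\in[7,17].
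\]
If $S\notin W_j$, then $|Y|>D$ and $|z'-v|>1/2$. On this set $(z'-v)^2/(2v)\ge c(v+1/v)$ with an absolute $c$. If $0\le\lambda\le\eps\mu$ and $\eps\le1$, then $\lambda|Y|+\lambda^2\sigma\le11\eps N(v+1/v)$. So for a small absolute $\eps$,
\begin{equation}\label{leak}
\E\bigl[e^{\lambda|Y|+\lambda^2\sigma};\ S\notin W_j\bigr]\le Ce^{-cN}.
\end{equation}
We take $c_1=\eps^2/90$ and $\lambda=\sqrt{90J}$.

(b) Next we bound the growth of $u\in\mathcal U_J$. Fix $\bar t\in I_0$, and put $y=15(t-\bar t)$ and $\omega(t)=(1+y^2)^{-J}$. Then $|\omega'|\le15J\omega$. If $p$ is a polynomial of degree at most $J$, then $\omega p$ is a $\pi$-periodic trigonometric polynomial of degree at most $2J$ in $\arctan y$. Bernstein's inequality gives, for uniform norms on $\R$,
\[
\|\omega p'\|\le45J\|\omega p\|=\tfrac12\lambda^2\|\omega p\|.
\]
By the extremal growth of Chebyshev polynomials, $|p(t)|\le(2|y|)^J\max_{|y|\le1}|p|$ for $|y|\ge1$. Hence $\omega|p|\le(4/|y|)^J\|\omega p\|$ there, and $\|\omega p\|$ is attained in $\{|y|\le4\}$.

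Now put $p=u(0,\cdot)$, $q=u_x(0,\cdot)$ and $Q=\max(\|\omega p\|,\|\omega q\|/\lambda)$. The expansion
\[
u(x,t)=\sum_{i\ge0}2^i\Bigl[p^{(i)}(t)\frac{x^{2i}}{(2i)!}+q^{(i)}(t)\frac{x^{2i+1}}{(2i+1)!}\Bigr]
\]
shows that $\omega(t)|u(x,t)|\le Qe^{\lambda|x|}$ on $\R^2$. It also provides a point $(x',t')$ with
\[
|x'|\le1/\lambda,\qquad|t'-\bar t|\le4/15,\qquad\omega(t')|u(x',t')|\ge Q/2.
\]
This is clear if $Q=\|\omega p\|$. Otherwise let $t'$ maximize $\omega|q|$. At $x=1/\lambda$ the odd part of $\omega(t')u(\cdot,t')$ has modulus at least $(2-\sinh1)Q>Q/2$, so one of $x'=\pm1/\lambda$ works. Note that $1/\lambda\le D/2$ for small $\tau$, because $\lambda D\asymp N$.

(c) Combine the growth bound with \eqref{leak} and with $\omega(t)/\omega(S)\le e^{\lambda^2\sigma}$. For $|x|\le D/2$ and $|t-\bar t|\le4/15$, the corresponding $W_j$ lies in $\WW$, and
\begin{equation}\label{sweep}
\omega(t)\Bigl|u(x,t)-\int u(m_0(s),s)\,h_{x,t}(s)\,ds\Bigr|\le Ce^{-cN}Q.
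\end{equation}
Write $\|u\|_\WW=\int_\WW|u(m_0(s),s)|\,ds$. At $(x',t')$ the right side of \eqref{sweep} can be absorbed, and \eqref{hit} gives $Q\le C\mu\tau^{-1/2}\|u\|_\WW$. Insert this into \eqref{sweep} at $t=\bar t$, where $\omega=1$. Since $\bar t\in I_0$ was arbitrary and $e^{-cN}$ decays faster than any power of $\tau$, we obtain
\[
\Bigl|u(x,t)-\int u(m_0(s),s)\,h_{x,t}(s)\,ds\Bigr|\le\tau\|u\|_\WW,
\qquad|x|\le D/2,\ t\in I_0.
\]

Put $h^0=\int h_{x,t}\,\ell(dx,dt)$. Only one time cell contributes to each $W_j$, so \eqref{hit} gives $|h^0|\le Cd$ with an absolute $C$. The total mass of $|\ell|$ is at most $d$. Thus the linear functional
\[
u\mapsto\int u\,d\ell-\int u(m_0(s),s)\,h^0(s)\,ds
\]
is bounded by $d\tau\|u\|_\WW$ on $\mathcal U_J$. By the Hahn--Banach theorem it is represented by some $h^1\in L^\infty(\WW)$ with $|h^1|\le d\tau$. Take $h=h^0+h^1$. The last assertion of the lemma holds because $h_{x,t}$ has mass $1-O(e^{-cN})$ and is supported within $17\tau$ of $t$.
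\end{proof}

\textbf{3.} We now put steep tents on the flat parts of the zigzag. Let
\[
v(s)=\sum_j\bigl(D/2-A\mu|s-t_j-4\tau|\bigr)_+,\qquad m_1=m_0+v,\qquad m_2=m_0-v,
\]
where the sum is over the tents supported in $I_0$. Both links are bounded by $D$ and are $A\mu$-Lipschitz, so they belong to $\HH_\beta$.

Let $\ell$ be the image of Lebesgue measure on $\{v>0\}$ under $s\mapsto(v(s),s)$, minus its image under $s\mapsto(-v(s),s)$. Lemma~\ref{lem:transfer} applies with $d=2/A$. Fix $A$ so large that $C_1d\le1-1/L$. Taking $u=1$ in the lemma shows that $\int h=0$. Thus $g_1=1$ and $g_2=1+h$ define members of $\GG$.

As $m_2=m_0$ on $\WW$, the two mixtures have the same moments up to order $J\asymp\tau^{2\beta-2}$. By \eqref{tv}, we can achieve $\|p_1-p_2\|_1\le e^{-k}$ with $\tau\asymp k^{-1/(2-2\beta)}$. Finally, $\|m_1-m_2\|_1=2\|v\|_1\asymp D\asymp k^{-\alpha}$.

\textbf{4.} For $\beta\ge1/2$ we use the Borsuk--Ulam argument familiar from the Hobby--Rice theorem \cite{HR}. For a unit vector $z\in\R^{J+1}$, split $[a,b]$ into consecutive intervals of lengths $z_i^2$, and let $\sigma_z=\operatorname{sign}z_i$ on the $i$th interval. The map $z\mapsto\sigma_z\in L^1$ is odd and continuous.

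Divide $[a,b]$ also into $2J$ equal cells. On each cell let $m_z$ be $(2J)^{1-\beta}$ times the distance to the ends of the cell, multiplied by the average of $\sigma_z$ over the cell. Then $m_z\in\HH_\beta$. At least $J$ of the averages are $\pm1$, so $\|m_z\|_1\gtrsim J^{-\beta}$.

Let $G$ be uniform. The first $J$ odd moments of $p(\cdot;m_z,G)$ form an odd continuous map from the sphere to $\R^J$, which must vanish at some $z$. For this $z$, the mixtures with links $m_z$ and $-m_z$ have the same moments up to order $2J$. Take $J\asymp k$ in \eqref{tv}. \qed

\subsection{Proof of Theorem~\ref{thm:known}}

\textbf{1.} To prove (i), we use the notation \eqref{scales} and write $m$ for the common link. Suppose that $|x-m(t)|\ge2D$. For $s>t$, either $s-t\ge\tau$ or $|x-m(s)|\ge D\ge\sqrt\tau$. Hence $|U(x,t)|\le2\tau^{-1/2}$. As in the proof of Proposition~\ref{prop:U}, Lemmas~\ref{lem:far} and~\ref{lem:carl} apply, with the same $T$ and $R$, to
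\[
V(x,t)=\tfrac12\sqrt\tau\;U\bigl(M(t_0)+2D+x/\theta,\ t_0+t/\theta^2\bigr).
\]
They give $|U(M(t_0)+2D+y,t_0)|\le k^Ce^{-\theta y/3}$ for $y>0$ and $t_0\ge0$, and the same bound holds on the left. Since $N$ grows as a power of $k$,
\[
\int_{|x-m(t)|\ge4D}|U(x,t)|\,dx\le k^Ce^{-N}\le D^2,\qquad t\ge0.
\]
On the remaining interval, of length $8D$, use \eqref{semi} with $t'=t+r$ and $r=64D^2$. Since $8D\|\varphi_r\|_\infty\le1/2$, we get
\[
\|U(\cdot,t)\|_1\le D^2+\tfrac12\|U(\cdot,t+r)\|_1+(G_1+G_2)\bigl((t,t+r]\bigr).
\]
Integration over $[0,b]$ yields $\int_0^b\|U(\cdot,t)\|_1\,dt\le CD^2$. This proves (i), because
\begin{equation}\label{mass}
G_2(t)-G_1(t)=\int U(x,t)\,dx.
\end{equation}

\textbf{2.} For (ii) with $\beta<1/2$, take the zigzag $m_0$ and the notation of Section~\ref{sec:lower}, with $A=1$. Let $\psi$ and $\chi$ be smooth probability densities supported in $[-1/2,1/2]$ and $I_0$ respectively. For a small constant $\eps$ put
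\[
V(x,t)=\eps D\,\psi(x/D)\,\chi(t),\qquad\ell(dx,dt)=-PV(x,t)\,dx\,dt.
\]
Then $|PV|\le C\eps/D$, so Lemma~\ref{lem:transfer} applies with $d=C\eps$. Integration by parts gives
\[
\int u\,d\ell=0\quad(u\in\mathcal U_J),\qquad\int t\,\ell(dx,dt)=\iint V=\eps D^2.
\]
For small $\eps$ the densities $g_1=1$ and $g_2=1+h$ therefore define members of $\GG$ whose mixtures have the same moments up to order $J$. The means of $G_1$ and $G_2$ differ by $\eps D^2+O(\tau)$, and $\tau=o(D^2)$. With $\tau\asymp k^{-1/(2-2\beta)}$ chosen as before, this difference is of order $k^{-\gamma}$. It is also a lower bound for $\|G_1-G_2\|_1$.

\textbf{3.} For $\beta\ge1/2$ take $m=0$. By the Borsuk--Ulam theorem, one of the functions $\sigma_z$ of Section~\ref{sec:lower} is orthogonal to $1,s,\dots,s^{J-1}$. Put $g_1=1$ and $g_2=1+(1-1/L)\sigma_z$. The two mixtures have the same moments up to order $2J-1$. The function $G_1-G_2$ has slope $\pm(1-1/L)$ on each of at most $J+1$ intervals covering $[a,b]$, so its $L^1$ norm is at least $c/J$. Take $J\asymp k$ in \eqref{tv}. \qed

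\subsection{Proof of Theorem~\ref{thm:G} and the corollaries}

The classes are nested, so it suffices to prove Theorem~\ref{thm:G} for $\beta\le1/2$. By Theorem~\ref{thm:m}(i), $M-M_-\le CD$. Formula \eqref{mass} and Proposition~\ref{prop:U} then give
\[
\|G_1-G_2\|_\infty\le CD(D+1/\theta)\le CD^2\asymp k^{-\gamma}.
\]
Letting $k\to\infty$ here and in Theorem~\ref{thm:m}(i) proves identifiability.

By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Ma}, the true pair is feasible with probability at least $1-2\exp(-2n^{1/3})$. On this event $\widehat\beta\ge\beta$. Hence the estimated and the true pair both lie in $\PP_\beta$ and satisfy \eqref{close} with $e^{-k}=2n^{-1/3}$. The losses are bounded, so the upper bounds in Corollaries~\ref{cor:m} and~\ref{cor:G} follow. For Corollary~\ref{cor:known}, take any $G$ on $[a,b]$ that is feasible together with the known link, and use Theorem~\ref{thm:known}(i). Its mean estimates $\E\xi$ at the same rate.

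For the lower bounds, take the pairs from Theorems~\ref{thm:m}(ii) and~\ref{thm:known}(ii) with $k=2\log n$. The total variation distance between the two laws of the sample is at most $1/n$. By Le Cam's two-point inequality, the maximal risk of any estimator is at least $(1-1/n)/2$ times the distance between the two targets. \qed

\begin{thebibliography}{99}

\bibitem{BLRH} N. Bariletto, D. Le, A. Rinaldo and N. Ho. Convergence rates for latent mixing measures in infinite homoscedastic location-scale mixture models. arXiv:2605.06845, 2026.

\bibitem{BKS} O. Barndorff-Nielsen, J. Kent and M. S{\o}rensen. Normal variance-mean mixtures and $z$ distributions. \emph{Internat. Statist. Rev.}, 50:145--159, 1982.

\bibitem{BP} D. Belomestny and V. Panov. Semiparametric estimation in the normal variance-mean mixture model. \emph{Statistics}, 52:571--589, 2018. arXiv:1705.07578.

\bibitem{BS} D. Belomestny and J. Schoenmakers. Statistical Skorohod embedding problem and its generalizations. arXiv:1407.0873, 2014.

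\bibitem{BK} C. Bruni and G. Koch. Identifiability of continuous mixtures of unknown Gaussian distributions. \emph{Ann. Probab.}, 13:1341--1357, 1985.

\bibitem{HR} C. R. Hobby and J. R. Rice. A moment problem in $L_1$ approximation. \emph{Proc. Amer. Math. Soc.}, 16:665--670, 1965.

\bibitem{Kor} L. Korsholm. The semiparametric normal variance-mean mixture model. \emph{Scand. J. Statist.}, 27:227--261, 2000.

\bibitem{Ma} P. Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.}, 18:1269--1283, 1990.

\bibitem{NN} N. N. Nguyen and X. Nguyen. Identifiability of infinite location-scale Gaussian mixtures. arXiv:2611.29836, 2026.

\bibitem{Te} H. Teicher. On the mixture of distributions. \emph{Ann. Math. Statist.}, 31:55--73, 1960.

\bibitem{Ve} S. Vessella. Quantitative estimates of unique continuation for parabolic equations, determination of unknown time-varying boundaries and optimal stability estimates. \emph{Inverse Problems}, 24:023001, 2008.

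\bibitem{WY} Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.}, 48:1981--2007, 2020.

\bibitem{Zh} C.-H. Zhang. Fourier methods for estimating mixing densities and distributions. \emph{Ann. Statist.}, 18:806--831, 1990.

\end{thebibliography}
\end{document}
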